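\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\body}{\mathsf{body}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\ent}{\models_{\Sigma}}

\title{Loop Restricted Existential Rules:\\
A Direct Proof of First-order Rewritability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asuncion, Zhang, Zhang, Bai and Si (2018) introduced loop restricted (LR) existential rules. They stated that these rules have the bounded derivation tree depth property (BDTDP), and hence the bounded derivation-depth property (BDDP) and first-order rewritability. We give a direct, self-contained proof for their class of finite single-head LR rule sets. We show that every entailed Boolean conjunctive query follows from a bounded number of database facts. All three properties follow at once, and no derivation tree has to be folded. For BDTDP we require each null in a tree to be created by a single rule instance, since trees are otherwise unsound. The only outside results used are completeness of the chase and Ramsey's theorem for triangles.
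\end{abstract}

\section{Introduction}

Ontology-based data access evaluates queries over a database extended by rules, often existential rules, also known as tuple-generating dependencies (TGDs). This is undecidable in general. For some classes of TGDs, however, the rules can be compiled into a first-order query. Examples are the linear and multi-linear TGDs \cite{CGL}, the sticky TGDs \cite{CGP}, and the TGDs with acyclic rule dependencies \cite{BLMS}.

Asuncion et al.\ \cite{A18} added the \emph{loop restricted} (LR) TGDs to this list, drawing on the loop-separable programs of Chen et al.\ \cite{CLZZ}. Their main theorem \cite[Theorem~4]{A18} says that LR TGDs satisfy BDTDP. The proof sketched there \emph{folds} derivation trees: given two comparable rule instances on a branch, it replaces the recursive part of the upper body by that of the lower one. But the LR condition constrains only variables, and this step can fail when nulls are present.

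\begin{example}\label{ex:fold}
Consider the rules
\[
\sigma_1:\ \mathsf{staff}(X)\to\exists Z\,\mathsf{mentor}(X,Z),
\qquad
\sigma_2:\ \mathsf{mentor}(X,Y)\to\mathsf{staff}(Y).
\]
All terms in their loop patterns are nulls, so the set is LR. Folding two instances of $\sigma_2$ gives $\mathsf{mentor}(\mathsf n_3,\mathsf n_4)\to\mathsf{staff}(\mathsf n_2)$, which is not an instance of any rule. One could rename $\mathsf n_2$, but in a larger rule set other branches may join on it. \hfill$\Box$
\end{example}

We bound the number of database facts that a query needs. Long chains of nulls, as in Example~\ref{ex:fold}, can then be left as they are. The proof has the following parts.
\begin{enumerate}
\item We define one local event in a derivation, called a \emph{leak} (Section~3).
\item Under LR TGDs, every path in the chase has boundedly many leaks (Section~4).
\item Whatever is derived without leaks follows from few facts, provided that few input terms are passed between rule applications (Section~5).
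\item The chase splits into boundedly many layers of this kind. This gives BDTDP, BDDP and first-order rewritability together (Section~6).
\end{enumerate}

This route needs neither the folding lemma of \cite{A18}, nor its passage from BDTDP to BDDP, nor the theorem that BDDP implies rewritability. Our proof is longer than the sketch in \cite{A18}, which leaves the difficulty of Example~\ref{ex:fold} untreated. All definitions and comments refer to \cite{A18}. We have not compared our proof with the text of the later journal version \cite{A24}.

Several ingredients are known. Studying recursion through chains of shared variables goes back to Naughton \cite{N89}. Treating layers one at a time resembles the use of rule dependencies in \cite{BLMS}. The last step of Section~5 is the argument of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO} that cores of bounded tree-depth have bounded size. The relation between small sets of facts and rewritings is standard; see \cite{OMCR}.

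\section{Preliminaries}

\noindent\textbf{Databases, queries and TGDs.}
A \emph{term} is a constant, a null or a variable. A \emph{database} is a finite set of atoms over constants. We fix a finite schema, a Boolean conjunctive query (BCQ) $q$, and a finite set $\Sigma$ of TGDs in the single-head form for which LR is defined:
\[
\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,p(\mathbf X,\mathbf Z).
\]
Let $\Gamma_0$ be the set of constants in $\Sigma$ and $q$, and let $w\geq1$ bound the number of variables in a rule. Bounds may depend on the schema, $\Sigma$ and $q$, but never on the database.

Homomorphisms fix $\Gamma_0$ and may move all other terms. We read a finite set of atoms as a BCQ by quantifying its terms outside $\Gamma_0$ existentially. We write $B\ent A$ if $B$ and $\Sigma$ entail $A$ under this reading. This relation is transitive, and for a database $D$ we have $D\ent q$ iff $D\cup\Sigma\models q$.

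The oblivious chase applies each rule once to each match of its body, with fresh nulls for the existential variables. Its result after $k$ rounds is $\mathsf{chase}^k(D,\Sigma)$. We have $D\cup\Sigma\models q$ iff $\mathsf{chase}^k(D,\Sigma)\models q$ for some $k$ \cite{CGP}.

\medskip
\noindent\textbf{Loop restricted TGDs.}
A \emph{rule instance} $\rho=\sigma\theta$ replaces the universal variables of $\sigma\in\Sigma$ by terms, and its existential variables by distinct nulls outside the body. It \emph{creates} these nulls. As in \cite{A18}, a universal variable may be bound to any variable, null or constant. We use all three possibilities.

Two instances of a rule have the same \emph{shape} if a bijective renaming of variables to variables and of nulls to nulls turns one substitution into the other. They are \emph{comparable}, written $\rho\sim\rho'$, if this renaming fixes every term they share.

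A \emph{derivation path} is a sequence $\rho_1,\dots,\rho_n$ of rule instances, with heads $\alpha_1,\dots,\alpha_n$, such that $\alpha_{i+1}\in\body(\rho_i)$ and no null created by $\rho_i$ occurs in a later member. It is a \emph{loop pattern} if $n>1$, $\rho_1\sim\rho_n$, and no two inner members are comparable. Thus a comparable pair at minimum distance in a derivation path delimits a loop pattern.

\begin{definition}[\textbf{LR TGDs} \cite{A18}]
$\Sigma$ is \emph{loop restricted} if, for every loop pattern $\rho_1,\dots,\rho_n$ and every $i<n$, the set $\body(\rho_i)$ has a partition into $\body_h$ and $\body_b$ with $\alpha_{i+1}\in\body_b$ and
\[
\var(\{\alpha_i\}\cup\body_h)\cap\var(\body_b)=\bigcap_{j=1}^n\var(\alpha_j).
\]
Here $\var$ collects variables only.
\end{definition}

A \emph{chain} in a rule instance is a sequence $\gamma_0,t_1,\gamma_1,\dots,t_m,\gamma_m$, with $m\ge0$, in which each \emph{link} $t_i$ is a term outside $\Gamma_0$ common to $\gamma_{i-1}$ and $\gamma_i$. The $\gamma_i$ are body atoms, except that the last may be the head. A chain from $\body_b$ to the head must cross the partition. This gives the only consequence of LR that we need.
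\begin{itemize}
\item[(L)] In a loop pattern of an LR set, every chain in $\rho_i$ from $\alpha_{i+1}$ to $\alpha_i$ whose links are variables has a link that occurs in all heads of the pattern.
\end{itemize}

\noindent\textbf{Bounded depth.}
An \emph{instantiated derivation tree} on $D$ is a finite tree whose leaves are facts of $D$ and whose other nodes are variable-free rule instances. The children of an instance provide its body atoms, and the nulls it creates do not occur in its descendants. The tree \emph{supports} an atomic BCQ if the query maps to the atom derived at the root.

We call the tree \emph{coherent} if nodes that create the same null carry the same rule instance. This condition is not spelled out in \cite{A18}, but soundness requires it. For example, the rules $a(X)\to\exists Z\,b(Z)$, $a(X)\to\exists Z\,c(Z)$ and $b(Z),c(Z)\to g(Z)$ would otherwise derive a $g$-atom from an $a$-fact. Requiring coherence only strengthens the assertion that a shallow tree exists.

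\begin{definition}[\textbf{BDDP and BDTDP}]
$\Sigma$ satisfies \emph{BDDP} if for every BCQ $q$ there is $k$ such that, for all $D$, $D\cup\Sigma\models q$ implies $\mathsf{chase}^k(D,\Sigma)\models q$. It satisfies \emph{BDTDP} if there is $k$ such that, for all atomic BCQs $q$ and all $D$, we have $D\cup\Sigma\models q$ iff some coherent instantiated derivation tree on $D$ of depth at most $k$ supports $q$.
\end{definition}

\section{Derivations and Leaks}

\begin{definition}[\textbf{Derivation}]
A \emph{derivation} over a finite set $B$ of variable-free atoms is a finite acyclic directed graph. Each node $v$ carries a variable-free rule instance $\rho_v$ with head $\alpha_v$. Each body atom of $\rho_u$ is either a \emph{base atom}, belonging to $B$, or equals $\alpha_v$ for one designated node $v$, its \emph{supplier}. The edges $u\to v$ lead to the suppliers. No null is created at two nodes, and no created null occurs in $B$.
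\end{definition}

Write $u\succeq v$ if there is a path, possibly empty, from $u$ to $v$. Induction from the suppliers upwards gives two facts.
\begin{itemize}
\item[(D1)] If $\alpha_u$ contains a null created at $v$, then there is a path from $u$ to $v$ on which all heads contain that null.
\item[(D2)] Every homomorphism from $B$ to a model of $\Sigma$ extends to all heads. So $B\ent A$ for every set $A$ of heads and atoms of $B$.
\end{itemize}
A finite run of the chase on $D$ gives a derivation over $D$, which we call a \emph{chase derivation}. Its nodes are the chase steps, and edges lead to earlier steps. No two of its nodes have the same rule and the same values for the universal variables.

\begin{definition}[\textbf{Interface and leak}]
The \emph{interface} $I(u,v)$ of an edge $u\to v$ is the set of terms $t$ such that some chain in $\rho_u$ from $\alpha_v$ to $\alpha_u$ has first link $t$ and no other link in $\alpha_v$. A \emph{leak} is a path $u\to v\to x$ such that some $t\in I(u,v)$ is neither created at $v$ nor contained in $\alpha_x$.
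\end{definition}

Taking the final segment of a chain gives:
\begin{itemize}
\item[(I)] If a chain in $\rho_u$ ends in $\alpha_u$ and has a link in $\alpha_v$, then its last such link belongs to $I(u,v)$.
\end{itemize}
In particular, $I(u,v)$ contains all terms outside $\Gamma_0$ common to $\alpha_u$ and $\alpha_v$. Hence:
\begin{itemize}
\item[(S)] On a path without leaks, a term in the interface of one edge stays in the interfaces of the following edges until the path reaches a node that creates it.
\end{itemize}

\section{Leaks under Loop Restricted TGDs}

Throughout this section, $\Sigma$ is LR.

\subsection{Comparability and closed walks}

\begin{lemma}\label{lem:ramsey}
For every finite set of constants there is $R$ with the following property. Any sequence of $R$ rule instances with constants from this set has three pairwise comparable members such that every term occurring in two of them occurs in all three.
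\end{lemma}

\begin{proof}
Let $\theta_i$ be the substitution of the $i$th member. Colour each pair $i<j$ by its two shapes and by the set of pairs $(Y,Y')$ with $\theta_i(Y)=\theta_j(Y')$. There are finitely many colours. By Ramsey's theorem \cite{R30}, for large $R$ some triple $i<j<k$ has all its pairs of one colour. Its three shapes are equal. If $(Y,Y')$ belongs to the colour, then $\theta_j(Y')=\theta_i(Y)=\theta_k(Y')=\theta_j(Y)$. As the shapes are equal, all three substitutions send both $Y$ and $Y'$ to this term.
\end{proof}

Consequently, every infinite derivation path with finitely many constants contains a loop pattern.

Consider a sequence of rule instances with $\alpha_{i+1}\in\body(\rho_i)$. A \emph{thread} of a term $t\notin\Gamma_0$ is a maximal interval $[a,b]$ such that $t$ occurs in $\rho_a$ and in $\alpha_{a+1},\dots,\alpha_b$. The threads of $t$ partition the positions at which it occurs.

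A \emph{walk} is a sequence of shapes, each but the last with a selected body atom that equals the next head up to renaming. To \emph{realise} it, name the variables and nulls so that each selected atom equals the next head, and use new names everywhere else. The result is a derivation path in which each variable and null has just one thread. A walk is \emph{closed} if its first and last shapes agree. A closed walk can be repeated, or restarted at any position. The segment between two equal shapes can be cut out of any walk.

\begin{lemma}\label{lem:walk}
Let $\rho_1,\dots,\rho_n$ realise a closed walk $W$.
\begin{enumerate}
\item[(a)] For $i<n$, every chain in $\rho_i$ from $\alpha_{i+1}$ to $\alpha_i$ whose links are variables has a link common to $\alpha_i$ and $\alpha_{i+1}$.
\item[(b)] Suppose that $X$ is the only variable, and that its thread $[a,b]$ satisfies $1<a$ and $a+2\le b<n$. Then $\rho_k\sim\rho_b$ for some $k$ with $a<k<b$.
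\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a shortest closed walk that contains the step from $\rho_i$ to $\rho_{i+1}$. It repeats no shape except at its ends. Repeat it forever and realise the result. This contains a loop pattern. The ends of the pattern have the same shape, so the pattern contains a copy of the given step. Now apply (L).

(b) Suppose $W$ is a shortest counterexample. Obtain $W'$ by replacing $X$ with a new constant, and realise the infinite walk $WW'WW'\cdots$. The term standing for $X$ in a copy is its \emph{marker}. Shifting by one copy exchanges the two kinds of marker and preserves the pattern of shared nulls. No member has two variables, so shifting preserves comparability and incomparability. The realisation contains a loop pattern $L$, and the shifts of $L$ are loop patterns too.

\emph{Case 1: $L$ contains positions $m$ and $m+1$ of some copy, where $a<m<b$.}
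After a shift, this is a copy of $W$. Its marker links $\alpha_{m+1}$ to $\alpha_m$, so by (L) it occurs in all heads of $L$. Hence $L$ is an interval $[i,j]$ of this copy with $a<i<j\le b$. Since $W$ is a counterexample, $j<b$.

Cut $L$ out of $W$. The thread of $X$ still has at least three positions. The new realisation is obtained by renaming $\rho_j$ to $\rho_i$, and the later members accordingly. A term common to $\rho_b$ and some $\rho_k$ with $k\le i$, if it is not a constant, occurs in both $\rho_i$ and $\rho_j$. So no such term is renamed, and members that were incomparable with $\rho_b$ remain so. This is a shorter counterexample.

\emph{Case 2: otherwise.}
After a shift, $L$ lies in the stretch from position $b$ of one copy to position $a+1$ of the next. In this stretch, markers occur only at positions $b$, $a$ and $a+1$. The marker at $b$ differs in kind from the other, which occurs in $\alpha_{a+1}$ but not in $\alpha_a$. So none of these three shapes is repeated in the stretch, and $L$ lies strictly between $b$ and $a$. View $W$ as a cycle, cut out $L$, and restart at the cut. The thread of $X$ is untouched, and again we have a shorter counterexample.
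\end{proof}

\subsection{Counting leaks}

\begin{proposition}[\textbf{Leak bound}]\label{prop:leaks}
There is $\ell$, independent of the database, such that no path in a chase derivation has more than $\ell$ leaks.
\end{proposition}

\begin{proof}
Consider a path $v_1\to\dots\to v_n$. Call a thread $[a,b]$ \emph{open} if its term is not created at $v_b$, and \emph{long} if it is open and $b\ge a+2$. Replace the term of each open thread by a variable of its own, and the term of each other thread by a null of its own. The result $\rho_1,\dots,\rho_n$ realises a walk, and each $\rho_i$ is an injective renaming of $\rho_{v_i}$.

Let $t$ witness a leak $v_{b-1}\to v_b\to v_{b+1}$. Its thread is open and ends at $b$. Suppose first that $t\notin\alpha_{v_{b-1}}$, and take a chain witnessing $t\in I(v_{b-1},v_b)$. Its other links occur in the body of $\rho_{v_{b-1}}$ but not in $\alpha_{v_b}$, so their threads are open too. Thus all its links become variables, and none is common to $\alpha_{b-1}$ and $\alpha_b$. By Lemma~\ref{lem:walk}(a), the shape of $\rho_{b-1}$ does not occur later on the path. There are finitely many shapes over $\Gamma_0$, so the number of such leaks is bounded.

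Every other leak with $b\ge3$ gives a long thread ending at $b$. Each position lies in at most $w$ threads, so the long threads split into $w$ families of disjoint intervals. Let $R$ be given by Lemma~\ref{lem:ramsey} for $\Gamma_0$. It remains to show that no path has $2R$ disjoint long threads.

Suppose otherwise. In the given derivation, choose a path and $2R$ such threads so that the sum of the chase step numbers of their first nodes is least. Number the threads along the path, and pick a position in each odd-numbered one. Lemma~\ref{lem:ramsey} selects three of these positions, $i<i'<j$. Some chosen thread $[a,b]$ lies strictly between $i'$ and $j$. Let $t$ be its term and $X$ its variable.

In $\rho_i,\dots,\rho_j$, replace all variables except $X$ by new constants. Use distinct constants, except that each variable of $\rho_i$ gets the same constant as its counterpart in $\rho_j$. The result realises a closed walk. A variable of $\rho_i$ that differs from its counterpart does not occur in $\rho_{i'}$, so its thread ends before $i'$. Hence distinct threads meeting $[a,b]$ still have distinct names. By Lemma~\ref{lem:walk}(b), we now have $\rho_k\sim\rho_b$ for some $a<k<b$.

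The nodes $v_k$ and $v_b$ apply the same rule, so they differ on some universal variable $Y$. The values of $Y$ in $\rho_k$ and $\rho_b$ therefore differ too. By comparability both are nulls, say $\mathsf n$ and $\mathsf n'$, and $\mathsf n$ does not occur in $\rho_b$. So the term named $\mathsf n$ is created at some $v_m$ with $k<m<b$. The thread of $\mathsf n'$ is not open, and its term is not created at $v_b$. So $\alpha_{b+1}$ contains $\mathsf n'$, while it does not contain $X$. The corresponding body atom of $\rho_{v_k}$ thus contains a null created at $v_m$ and does not contain $t$.

Reroute the path from $v_k$ to $v_m$ through the supplier of this atom, using (D1). The edge $v_{b-1}\to v_b$ survives, so $t$ still has a long thread ending at $v_b$. This thread now starts after $v_k$, at an earlier chase step than $v_a$. The other chosen threads are unchanged. This contradicts the choice of the path.
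\end{proof}

\section{Leak-free Derivations}

This section does not use the LR condition.

\begin{proposition}\label{prop:support}
For every $s$ there is $f(s)$ with the following property. Take a derivation over $B$ that has no leaks, and in which at most $sw$ terms of $B$ occur in interfaces. Let $A$ consist of at most $s$ atoms, each a head or an atom of $B$. Then $A'\ent A$ for some $A'\subseteq B$ with $|A'|\le f(s)$.
\end{proposition}

\begin{proof}
Add a root with body $A$ and a new nullary head, and discard the nodes not reachable from it. The edges leaving the root have empty interfaces, so the hypotheses still hold. We remove unnecessary sharing, arrange the base atoms in a forest of bounded height, and prune the forest.

\medskip
\noindent\emph{Step 1: unsharing.}
Let $N(v)$ be the set of nulls created at nodes $x\succeq v$. By (D1), the members of $N(v)$ in $\alpha_v$ are those created at $v$. Call an edge $u\to v$ \emph{bound} if $I(u,v)$ contains such a null, and \emph{free} otherwise. Thus $I(u,v)\cap N(v)=\emptyset$ for a free edge.

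For a free edge, let $M(u,v)$ consist of the body atoms of $\rho_u$ joined to $\alpha_v$ by a chain with all links in $N(v)$. By (I), none of these atoms shares a null of $N(v)$ with $\alpha_u$. Say that a node $x$ lies \emph{under} a body atom if the supplier of that atom reaches $x$. We may assume:
\begin{itemize}
\item[(U)] If $u\to v$ is free and $u'\to v$ is another edge, then $u'$ lies under an atom of $M(u,v)$.
\end{itemize}
Indeed, suppose (U) fails, and let $M=M(u,v)$. Copy all nodes $x\succeq v$ that lie under atoms of $M$, with fresh names for the nulls they create. Edges leaving this set keep their targets; by (D1), they carry no renamed null. Rename the atoms of $M$ accordingly and let the copies supply them. The nulls renamed in $M$ occur nowhere else in $\rho_u$. So every rule instance changes only by an injective renaming of created nulls, and the hypotheses and the BCQ $A$ are preserved.

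The paths from the root correspond one-to-one to the old ones. Every old node has a version reachable from the root, and $v$ has two, through $u$ and through $u'$. So the number of reachable nodes grows. It cannot exceed the number of paths from the root, so (U) holds after finitely many repetitions.

\medskip
\noindent\emph{Step 2: the forest.}
Call a term of $B$ \emph{private} if it is outside $\Gamma_0$ and in no interface. Split the atoms of each $\rho_u$, including the head, into \emph{parts}: the connected components under sharing of private terms. By (I), the part containing the head contains no body atom with a supplier. For each edge $u\to v$, draw an \emph{arc} between the part of $\rho_u$ containing $\alpha_v$ and the head part of $\rho_v$. Direct it towards the head part if the edge is free, and away from it if the edge is bound.

\emph{Every part has at most one incoming arc.}
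For head parts this follows from (U) and acyclicity. For the other parts, let $u\to v$ and $u\to v'$ be distinct edges such that $\alpha_v$ and $\alpha_{v'}$ are joined by a chain of private links. Let a chain $\kappa$ witness $t\in I(u,v)$.
\begin{itemize}
\item If $\alpha_{v'}$ contained a link of $\kappa$ after the first, we could go privately from $\alpha_v$ to $\alpha_{v'}$ and continue along $\kappa$ from that link. By (I), $I(u,v)$ would contain a private term.
\item If $\alpha_{v'}$ contained no link of $\kappa$, we could go privately from $\alpha_{v'}$ to $\alpha_v$ and continue along $\kappa$. By (I), $I(u,v')$ would contain a private term.
\end{itemize}
So $t$ occurs in $\alpha_{v'}$. If $u\to v$ is bound, (D1) now gives $v'\succeq v$. By symmetry and acyclicity, the two edges are not both bound.

\emph{Directed sequences of arcs have bounded length.}
Let $K(x)$ be the set of terms that lie in the interface of some edge into $x$ and are not created at $x$. Then $|K(x)|\le w$. By (S), every edge $u\to v$ satisfies $K(u)\subseteq I(u,v)$, and
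\begin{equation}\label{eq:stick}
I(u,v)\setminus N(x)\subseteq K(x)\qquad\text{whenever }v\succeq x.
\end{equation}
Head parts and other parts alternate along arcs. Take three successive non-head parts, at nodes $u_1,u_2,u_3$, separated by the head parts of $v_1$ and $v_2$. For $i=1,2$, the edge $u_i\to v_i$ is free and $u_{i+1}\to v_i$ is bound. By (U), $u_{i+1}$ lies under a body atom of $\rho_{u_i}$. Moreover $K(u_i)\subseteq I(u_i,v_i)$ is disjoint from $N(v_i)\supseteq N(u_{i+1})$. So (\ref{eq:stick}) gives $K(u_1)\subseteq K(u_2)\subseteq K(u_3)$.

We claim that $K(u_1)\ne K(u_3)$. Let $M=M(u_2,v_2)$. Build a chain in $\rho_{u_2}$ that starts at an atom of $M$ with $u_3$ under it, and goes
\begin{itemize}
\item to $\alpha_{v_2}$, by links in $N(v_2)$;
\item then to $\alpha_{v_1}$, by private links;
\item then to $\alpha_{u_2}$, by a null created at $v_1$ followed by links outside $\alpha_{v_1}$.
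\end{itemize}
No link lies in $K(u_1)$, because $K(u_1)$ consists of non-private terms of $\alpha_{v_1}$ outside $N(v_1)\cup N(v_2)$. Let $\gamma$ be the last atom on the chain that belongs to $M$ and has $u_3$ under it. Let $t$ be the last link that occurs in $\gamma$. By (I), $t$ is in the interface of the edge supplying $\gamma$. If $t$ were in $N(u_3)\subseteq N(v_2)$, the atom after this link would belong to $M$ and, by (D1), have $u_3$ under it. That contradicts the choice of $\gamma$. So $t\in K(u_3)$ by (\ref{eq:stick}), which proves the claim.

A directed sequence of arcs therefore visits at most $2w+2$ non-head parts, counted with repetition. Hence the parts form a rooted forest of bounded height.

\medskip
\noindent\emph{Step 3: pruning.}
For each private term $t$, consider the parts containing $t$ and the arcs whose atom $\alpha_v$ contains $t$. Give $t$ a separate name in each connected component of this graph. Within a rule instance, $t$ occurs in only one part. So we obtain a derivation over the set $B^*$ of renamed base atoms, and the body of its root is an injective renaming of $A$. Thus $B^*\ent A$ by (D2), and $B^*$ maps homomorphically to $B$. The parts containing any one private term now form a subtree.

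Put an empty part above the roots of the forest. For a part $P$, let $F_P$ consist of $\Gamma_0$, the terms of $P$ and the non-private terms of $B^*$. Its size is bounded in terms of $s$. We show, by induction on height, that the base atoms in the subtree at $P$ map into a subset of themselves of bounded size, by a homomorphism fixing $F_P$.

A private term that occurs both inside and outside the subtree at a child of $P$ occurs in that child and in $P$. So the homomorphisms for the children are compatible and fix $F_P$, and their images share only terms of $F_P$. The images have bounded size, so they fall into boundedly many isomorphism types over $F_P$. Map each image to one representative of its type, and keep the base atoms of $P$. This completes the induction.

Since the height is bounded, $B^*$ maps into a subset of itself of size at most some $f(s)$. Let $A'$ be the image of this subset in $B$. Then $B^*$ maps to $A'$, so $A'\ent B^*\ent A$.
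\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:support}
Let $\Sigma$ be a finite LR set of single-head TGDs, and let $q$ be a BCQ. There is $m$ such that every database $D$ with $D\cup\Sigma\models q$ has a subset $D'$ with $|D'|\le m$ and $D'\cup\Sigma\models q$.
\end{theorem}

\begin{proof}
Take a chase derivation over $D$ whose heads, together with $D$, contain an image of $q$. Let $r(v)$ be the largest number of leaks on a path starting at $v$. By Proposition~\ref{prop:leaks}, $r(v)\le\ell$. The function $r$ does not increase along edges, and $r(u)>r(x)$ for every leak $u\to v\to x$. Call an edge \emph{flat} if it preserves $r$. Paths of flat edges have no leaks.

A \emph{sink} of $v$ is the last node of a maximal flat path from $v$. Let $C(v)$ be the set of terms outside $\Gamma_0$ common to the heads of all sinks of $v$. Then $|C(v)|\le w$, and $C$ can only grow along flat edges. The \emph{layer} of $v$ is the pair $(r(v),\,w-|C(v)|)$, ordered lexicographically. There are at most $(\ell+1)(w+1)$ layers. No edge leads to a higher layer, and $C$ is constant along edges within a layer.

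Let $u\to v$ be an edge within a layer, and let $t\in I(u,v)$. We claim that $t\in C(v)$ or $t$ is created in this layer. If no node $x$ with $r(x)=r(v)$ creates $t$, then $t\in C(v)$ by (S). Suppose such a node $x$ creates $t$. Every maximal flat path from $v$ passes through $x$. Otherwise its last head would contain $t$ by (S), and (D1) would extend the path. So $v$ and $x$ have the same sinks, and hence the same layer. This proves the claim.

Now let $A$ consist of at most $s$ atoms, each in $D$ or a head in a layer at most $\lambda$. Let $B$ consist of $D$ and the heads in layers below $\lambda$. For each atom of $A\setminus B$, choose a node of layer $\lambda$ with that head. The nodes of layer $\lambda$ reachable from the chosen ones form a derivation over $B$, since by (D1) no null created in this layer occurs in $B$. This derivation has no leaks. By the claim, every term of $B$ in one of its interfaces lies in $C(v)$ for a chosen node $v$, so there are at most $sw$ such terms. Proposition~\ref{prop:support} gives $A'\subseteq B$ with $|A'|\le f(s)$ and $A'\ent A$.

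Start with the image of $q$ and apply this step once for each layer, from the top down. The final set is a subset of $D$ of bounded size that entails $q$ under $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:main}
Every finite LR set of single-head TGDs satisfies BDTDP (for coherent trees) and BDDP. Every BCQ has a rewriting under such a set as a finite union of BCQs. In particular, BCQ answering is first-order rewritable and is in $\mathrm{AC}^0$ in data complexity.
\end{theorem}

\begin{proof}
Take $m$ from Theorem~\ref{thm:support}. Up to renaming of constants outside $\Gamma_0$, there are finitely many databases with at most $m$ facts. Let $D_1,\dots,D_p$ represent those that entail $q$ under $\Sigma$. Every database that entails $q$ contains a copy of some $D_i$, and every database that receives a homomorphism from some $D_i$ entails $q$. So the union of the $D_i$, read as BCQs, is a rewriting of $q$. The largest number of chase rounds needed to obtain $q$ from any $D_i$ witnesses BDDP.

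If $q$ is atomic, unfold a chase derivation of $q$ from each $D_i$ into a tree. These finitely many trees are coherent, and their largest depth is a bound valid for all databases. Up to renaming of variables and of constants not in $\Sigma$, there are finitely many atomic BCQs, so one bound serves them all. Conversely, given a coherent tree, keep one node of least height for each rule instance and redirect the edges to the kept nodes. The result is a derivation, so by (D2) the supported query is entailed. This proves BDTDP.
\end{proof}

In \cite{A18}, arbitrary TGDs are handled by first passing to a single-head normal form. That transformation preserves entailment for databases and queries over the original schema. So Theorem~\ref{thm:support}, and with it BDDP and the rewriting, also holds for every set whose normal form is LR.

\section{Generalised Loop Restricted Patterns}

The paper \cite{A18} also asserts first-order rewritability for a larger class, the generalised loop restricted (GLR) TGDs. As defined there, this class includes every set whose loop patterns are all of \emph{Type~V}: for some $i<n$, a body atom of $\rho_i$ contains a null and differs from $\alpha_{i+1},\dots,\alpha_n$. With this definition, Theorem~\ref{thm:main} does not extend to GLR.

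\begin{example}
Consider the rules
\[
\begin{array}{ll}
\sigma_1:\ a(X),e(X,Y)\to\exists Z\,r(Y,Z),\qquad &
\sigma_2:\ r(Y,Z)\to s(Y,Z),\\[2pt]
\sigma_3:\ r(Y,Z)\to s'(Y,Z), &
\sigma_4:\ s(Y,Z),s'(Y,Z)\to a(Y).
\end{array}
\]
Every loop pattern has an instance $\rho_i$ of $\sigma_4$ with $i<n$. Its value of $Z$ is a null. Indeed, this value is created by $\rho_{i+2}$ if $i+2\le n$, and otherwise it corresponds under $\rho_n\sim\rho_1$ to the null created by $\rho_2$. The body atom of $\rho_i$ other than $\alpha_{i+1}$ contains this null. It is not a later head, since $\alpha_{i+2}$ has predicate $r$ and the null occurs no further. So all loop patterns are of Type~V.

The query $\exists X\,(a(X)\wedge b(X))$ is entailed exactly when the database has an $e$-path from an $a$-element to a $b$-element. This is reachability, which is not first-order definable. \hfill$\Box$
\end{example}

\section{Concluding Remarks}

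The LR condition enters the proof only through (L), and serves only to bound the number of leaks on a path. Any finite set of single-head TGDs for which Proposition~\ref{prop:leaks} holds is therefore first-order rewritable. Our depth bounds come from a finiteness argument. We claim neither the particular bound proposed in the proof in \cite{A18} nor the results stated there on combined complexity and membership.

\end{document}
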